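\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}

\title{Efficient Learning under Exact Invariances via Dimension Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function that is exactly invariant under an infinite group must satisfy
infinitely many constraints. \citet{stjj26} showed that, for every compact
group, an accurate and exactly invariant regression function can nevertheless
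be computed in polynomial time. We give a short, self-contained proof of their
theorem. It rests on one trace inequality, which shows that each random group
element removes, in expectation, at least half of the remaining non-invariant
dimensions. No concentration inequality or decomposition into irreducible
representations is needed. The argument applies to the original algorithm and
improves its guarantee: with $r$ features and failure probability $\delta$, it
suffices to draw $\lceil\log_2(r/\delta)\rceil$ group elements, in place of
$\cO(r^2+r\log\frac1\delta)$. This number is optimal up to a factor of two.
\end{abstract}

\noindent\textbf{Keywords:} exact invariance, compact groups, regression,
randomized algorithms

\section{Introduction}

A known symmetry of a regression problem can be built into an estimator by
averaging over the group, but a large group makes this expensive. In a
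finite-dimensional feature space, one can instead treat each group element as a
linear constraint and project onto the common solutions. \citet{stjj25} did so
for finite groups, using the constraints from a generating set.
\citet{stjj26} reached all compact groups by drawing the constraints at random.
The difficulty in their main theorem is to show that a few random constraints
imply all the others.

\subsection{Our Contributions}

\paragraph{A short proof of the main theorem.}
We reprove Theorem~4.2 of \citet{stjj26}, together with the Proposition~4.1 on
which it rests (numbering follows their arXiv version). The proof covers exact
invariance, running time, both risk bounds, and the minimax lower bound that
they leave to standard arguments. Their theorem on discovering an unknown
subgroup is a separate result and is not treated here.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
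For any compact group, projecting the empirical coefficients of $r$ features
onto the vectors fixed by $\lceil\log_2(r/\delta)\rceil$ random group elements
gives an exactly invariant estimator with probability at least $1-\delta$. The
estimator is computed in polynomial time. It attains the classical rate in
Sobolev spaces and the invariant minimax rate in finite dimensions.
\end{theorem}

\paragraph{Tools and ideas.}
The original proof waits for the solution space to lose one dimension at a
time. It defines a discrepancy functional on Gaussian vectors, evaluates it
through the structure of the group average, and deduces that a round makes
progress with probability $\Omega(1/r)$. Stochastic domination and a Chernoff
bound then supply $r$ successful rounds. We bound the dimension itself by a
trace, whose expectation is zero. The expected excess dimension therefore
halves in every round, and there are no successful rounds to count. On the
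statistical side, one bias--variance bound, written in a basis of invariant
functions, gives both rates without a separate program for each eigenspace.

\section{Related Work}

The estimator is the spectral averaging method of \citet{stjj25}, and the
randomized algorithm and the theorem are due to \citet{stjj26}. Their
discrepancy functional already involves the average of a trace like the one we
use. What we add is the pointwise comparison~\eqref{eq:trace} between that
trace and the surviving dimension.

Two other routes lead to a sufficient set of constraints. The folklore
subgroup-chain argument uses the fact that the stabilizer of a non-invariant
vector has measure at most $1/2$. It too gains one dimension at a time, and a
waiting-time estimate then gives $\cO(r+\log\frac1\delta)$ draws.
Alternatively, following \citet{ar94}, \citet{twj26} show that the average of
$\cO(\log\frac r\delta)$ random elements approximates the full group average in
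operator norm. An error below one forces the two fixed spaces to agree. That
approximation is proved by Fourier decomposition and large-deviation bounds,
neither of which is needed below.

Halving has several precedents. \citet{gm11} prove, over any field, that the
fixed space of a random element of a finite group has expected dimension at
most half that of the module, provided there is no trivial composition factor.
We need such a bound inside an arbitrary subspace, which the group need not
preserve, and orthogonality makes it elementary. The decay $2^{-T}$ appears in
the second-moment analysis of random subproducts by \citet{er65}. It also
appears in the twirling algorithm of \citet{tg07}, where each step
$v\mapsto(v+gv)/2$ halves the mean squared distance to the invariant vectors.
These two computations suggested our argument, and the latter can be adapted to
give the same failure bound.

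The statistical tools are classical. The risk bound is the usual analysis of a
projection estimator \citep{tsy09}, used under invariances by \citet{stjj25}
and \citet{twj26}. The lower bound uses the hypercube method of \citet{ass83}.
We prove both in full.

\section{Problem Statement}\label{sec:problem}

We work in the setting of \citet{stjj26}.

\paragraph{Data and symmetries.}
A compact group $G$ acts smoothly and isometrically on a compact, connected,
boundaryless Riemannian manifold $\cM$ of dimension $d$. The target $f^\star$
is continuous and $G$-invariant. We observe $y_i=f^\star(x_i)+\epsilon_i$ for
$i\in[n]$. Each $x_i$ is uniform on $\cM$, each $\epsilon_i$ has mean zero and
variance at most $\sigma^2$, and all these variables are independent. Unmarked
norms and inner products are those of $L^2(\cM)$ under the uniform probability
measure. The risk is $\cR(\widehat f)=\E\|\widehat f-f^\star\|^2$, with the
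expectation taken over the data.

\paragraph{Function spaces.}
The estimator lies in a space $V$ of dimension $r$ that is closed under the
action $(gf)(x)=f(g^{-1}x)$. There are two regimes.
\begin{itemize}
\item \emph{Finite-dimensional.} Here $V=\cH$ is a given feature space that
contains $f^\star$.
\item \emph{Sobolev.} Let $f_\lambda$ be the component of $f$ in the
Laplace--Beltrami eigenspace of eigenvalue $\lambda$, and let $N_\lambda$ count
the eigenvalues up to $\lambda$ with multiplicity. For $\alpha=2s/d>1$, assume
\[
\|f^\star\|_{\cH^s}^2:=\sum_\lambda N_\lambda^\alpha\|f^\star_\lambda\|^2<\infty.
\]
Here $V$ is the sum of the eigenspaces with $N_\lambda\le N:=n^{1/(1+\alpha)}$,
so $r\le N\le\sqrt n$.
\end{itemize}
Write $D(g)$ for the orthogonal operator by which $g$ acts on $V$. For
$S\subseteq G$, put
\[
V_g=\ker(I-D(g)),\qquad V^S=\bigcap_{g\in S}V_g,\qquad k=\dim V^G,
\]
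with $V^\emptyset=V$.

\paragraph{Computational model.}
As in the original theorem, arithmetic is exact, and oracles provide the values
of an orthonormal basis $\phi_1,\dots,\phi_r$ of $V$, the entries of $D(g)$,
and independent Haar and Gaussian samples. The algorithm reads $r\times r$
matrices, so in the finite-dimensional regime a running time polynomial in $n$
and $d$ presupposes $r=\operatorname{poly}(n,d)$. We state the dependence on
$r$ explicitly.

\section{Main Results}

\subsection{Exact Invariance from Logarithmically Many Draws}

Algorithm~\ref{alg} combines Algorithms~1 and~2 of \citet{stjj26}. We omit the
identity from the initial set, since it imposes no constraint, and we write the
solution of their quadratic program as a projection.

\begin{algorithm}[ht]
\caption{Spectral averaging with random constraints \citep{stjj26}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\{(x_i,y_i)\}_{i=1}^n$ and a number of rounds $T$
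\STATE $S\gets\emptyset$; maintain an orthonormal basis of $V^S$ throughout
\FOR{$t=1,\dots,T$}
  \STATE Draw a Haar-random $g_t\in G$ and, independently, a centered isotropic
  Gaussian $z\in V^S$
  \STATE \textbf{if} $D(g_t)z\ne z$ \textbf{then} $S\gets S\cup\{g_t\}$
\ENDFOR
\STATE $\widetilde f\gets\sum_{\ell=1}^r
  \bigl(\frac1n\sum_{i=1}^n y_i\phi_\ell(x_i)\bigr)\phi_\ell$
\STATE \textbf{return} the orthogonal projection $\widehat f$ of $\widetilde f$
  onto $V^S$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
For every $T$, the set $S$ built by Algorithm~\ref{alg} has at most $r-k$
elements, and
\[
\mathbb P\bigl(V^S\ne V^G\bigr)\le(r-k)\,2^{-T}.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $\delta\in(0,1)$ and
$T\ge\log_2(r/\delta)$, and put $C=\sigma^2+\|f^\star\|_\infty^2$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} runs in time $\cO(nr+Tr^3)$. This is
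$\operatorname{poly}(n,d,\log\frac1\delta)$ for
$T=\lceil\log_2(r/\delta)\rceil$, and also for the original choice
$T=\Theta(r^2+r\log\frac1\delta)$.
\item[(ii)] With probability at least $1-\delta$ over the choice of $S$, which
is independent of the data, $\widehat f$ is exactly $G$-invariant and
\[
\cR(\widehat f)\le
\begin{cases}
C\dim(\cH^G)/n & \text{in the finite-dimensional regime},\\[2pt]
\bigl(C+\|f^\star\|_{\cH^s}^2\bigr)\,n^{-s/(s+d/2)}
  & \text{in the Sobolev regime}.
\end{cases}
\]
\item[(iii)] The finite-dimensional rate is minimax optimal. Under
$\mathcal N(0,\sigma^2)$ noise with $\sigma>0$, every estimator has worst-case
risk at least $\sigma^2\dim(\cH^G)/(en)$ over $\cH^G$. For bounded features and
any $B>0$, the same holds over $\{f\in\cH^G:\|f\|_\infty\le B\}$ once $n$ is
large enough.
\end{enumerate}
\end{theorem}

As in the original analysis, the constant in (ii) depends on
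$\|f^\star\|_\infty$. The last sentence of (iii) gives a class on which the
upper and lower bounds both hold uniformly.

\paragraph{Proof sketch for Proposition~\ref{prop}.}
Let $U$ be the part of $V^S$ orthogonal to $V^G$, and consider the trace of
$D(g)$ compressed to $U$. Each direction of $U$ fixed by $g$ contributes $1$,
and every other direction contributes at least $-1$. The trace has mean zero,
so on average at most half of $U$ survives the next round. After $T$ rounds the
expected dimension is at most $(r-k)2^{-T}$, while failure requires dimension
at least one. Appendix~\ref{app:proofs} contains the complete proofs.

\begin{remark}[Sharpness]
Let $G=\{\pm1\}^m$, $m\ge2$, act on the unit sphere in $\mathbb R^m$ by sign
changes, and let $V$ be spanned by the $r=2^m$ multilinear monomials. These
realize every character of $G$, so $V^S=V^G$ exactly when $S$ generates $G$.
This requires $T\ge\log_2r$. Moreover, all draws fall in a given subgroup of
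index two with probability $2^{-T}$, so $T\ge\log_2(1/\delta)$ is also
necessary. Hence at least $\frac12\log_2(r/\delta)$ draws are needed.
\end{remark}

\subsection{Sobolev Rates with a Larger Cutoff}

We record one by-product, which is not used in the proof of
Theorem~\ref{thm:main}. The variance term in our risk bound~\eqref{eq:risk}
involves $k$ rather than $r$, and the bound holds for every cutoff $N$. Let
$d'$ be $d$ minus the largest dimension of an orbit. The invariant
eigenfunctions with eigenvalue at most $\lambda$ span a space of dimension
$\cO(\lambda^{d'/2})$ as $\lambda\to\infty$ \citep{bh78}. Together with Weyl's
law $N_\lambda\asymp\lambda^{d/2}$, this gives $k=\cO(N^{d'/d})$. The cutoff
$N=n^{d/(2s+d')}\le n$ therefore keeps the running time polynomial and yields
risk $\cO(n^{-s/(s+d'/2)})$. This is the invariant exponent of \citet{tj23}. We
make no claim about the optimal constant.

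\section{Conclusion}

Polynomial-time learning under exact invariances follows from a first-moment
estimate: a random constraint halves the expected number of non-invariant
dimensions. Once none remain, the algorithm is an ordinary projection estimator
on the invariant subspace, and its statistical guarantees are the classical
ones.

\appendix

\section{Preliminaries on Groups and Manifolds}\label{app:prelim}

\paragraph{Haar averages.}
If $g$ is Haar-distributed, so is $hg$ for each $h\in G$. Hence
$\E_g[D(g)v]\in V^G$ for every $v\in V$. We use no other property of Haar
measure.

\paragraph{Isometric actions.}
Isometries commute with the Laplace--Beltrami operator, so the Sobolev
truncation $V$ is indeed closed under $G$. They also preserve volume, so $G$
acts orthogonally on $L^2(\cM)$. In either regime $G$ thus preserves both $V$
and $V^\perp$, and commutes with the orthogonal projection $\Pi$ onto $V$. In
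particular, $\Pi f^\star\in V^G$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop}}

\noindent\textbf{Step 1: One draw halves the dimension.}
Fix a subspace $U\subseteq V$ orthogonal to $V^G$, take an orthonormal basis
$(e_i)$ of $U$, and set $\tau(g)=\sum_i\langle e_i,D(g)e_i\rangle$. The vector
$\E_g[D(g)e_i]$ is invariant, hence orthogonal to $e_i$, so $\E_g\tau(g)=0$.

Since $\tau(g)$ is the trace of the compression of $D(g)$ to $U$, it does not
depend on the basis. For a given $g$, evaluate it in an orthonormal basis of
$U$ that extends one of $U\cap V_g$. The vectors in $U\cap V_g$ contribute $1$
each. The others contribute at least $-1$ each, because $D(g)$ is orthogonal.
Thus
\begin{equation}\label{eq:trace}
2\dim(U\cap V_g)\le\dim U+\tau(g),
\end{equation}
and averaging gives $\E_g\dim(U\cap V_g)\le\frac12\dim U$.

\medskip\noindent\textbf{Step 2: Iteration.}
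Let $U_0$ be the orthogonal complement of $V^G$ in $V$, and let
$U_t=U_{t-1}\cap V_{g_t}$. As $g_t$ is independent of $U_{t-1}$, Step~1 applies
conditionally in every round. Therefore
\[
\mathbb P(U_T\ne\{0\})\le\E\dim U_T\le(r-k)\,2^{-T}.
\]
The Gaussian $z$ lies in a given proper subspace of $V^S$ with probability
zero. So, almost surely, the algorithm discards $g_t$ only when it already
fixes all of $V^S$, and the final space is
$V^S=\bigcap_{t\le T}V_{g_t}=V^G\oplus U_T$. This proves the probability bound.
Each retained element lowers $\dim V^S$, which starts at $r$ and is always at
least $k$, so $|S|\le r-k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Part (i): Running time.}
A round needs at most one kernel computation and one orthonormalization, at
cost $\cO(r^3)$. Forming $\widetilde f$ costs $\cO(nr)$, and projecting it with
the stored basis costs $\cO(r^2)$.

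\medskip\noindent\textbf{Part (ii): Invariance and risk.}
By Proposition~\ref{prop}, $V^S=V^G$ with probability at least $1-\delta$. Fix
such an $S$ and an orthonormal basis $\psi_1,\dots,\psi_k$ of $V^G$. Then
\[
\widehat f=\sum_{j=1}^k\Bigl(\frac1n\sum_{i=1}^n y_i\psi_j(x_i)\Bigr)\psi_j
\]
is exactly invariant. Its $j$th coefficient has mean
$\langle f^\star,\psi_j\rangle$ and variance at most $C/n$, because
$\E[y_i^2\mid x_i]\le C$ and $\|\psi_j\|=1$. Since $\Pi f^\star\in V^G$
(Appendix~\ref{app:prelim}), we have $\E\widehat f=\Pi f^\star$, and so
\begin{equation}\label{eq:risk}
\cR(\widehat f)\le\|f^\star-\Pi f^\star\|^2+\frac{Ck}{n}.
\end{equation}
In the finite-dimensional regime, the first term vanishes and $k=\dim\cH^G$. In
the Sobolev regime, $k\le N$ and the first term is
$\sum_{N_\lambda>N}\|f^\star_\lambda\|^2\le N^{-\alpha}\|f^\star\|_{\cH^s}^2$.
The claim follows from $N^{-\alpha}=N/n=n^{-s/(s+d/2)}$.

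\medskip\noindent\textbf{Part (iii): Lower bound.}
Put $a=\sigma/\sqrt n$ and consider the targets $f_\theta=\sum_j\theta_j\psi_j$
for $\theta\in\{\pm a\}^k$. Let $p$ and $q$ be the densities of the data under
two values of $\theta$ that differ only in coordinate $j$, where they equal $a$
and $-a$ respectively. A Gaussian integral and Jensen's inequality give
\[
\int\sqrt{pq}=\Bigl(\E_x\,e^{-\psi_j(x)^2/(2n)}\Bigr)^n\ge e^{-1/2}.
\]
Let $b$ be the $\psi_j$-coefficient of an arbitrary estimator, with any internal
randomness held fixed. Integrate $2a\le|b-a|+|b+a|$ against $\sqrt{pq}$ and
apply Cauchy--Schwarz:
\[
2a\,e^{-1/2}\le\sqrt{\E_p(b-a)^2}+\sqrt{\E_q(b+a)^2}.
\]
The two mean squared errors thus have average at least $a^2/e$. Average over
the other coordinates and the internal randomness, and sum over $j$. By
Bessel's inequality, the risk averaged over $\theta$ is at least
$ka^2/e=\sigma^2k/(en)$. Finally,
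$\|f_\theta\|_\infty\le\sigma n^{-1/2}\sum_j\|\psi_j\|_\infty$, which for
bounded features is at most $B$ when $n$ is large. \qed

\end{document}
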